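\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{tikz}

\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\att}{\mathit{att}}
\newcommand{\NSA}{\mathit{NSA}}
\newcommand{\nsa}{\mathrm{nsa}}
\newcommand{\scc}{\mathrm{scc}}

\begin{document}
\title{How Many Extensions Do Directionality,\\ INRA and SCOOC Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Many Extensions Do Directionality, INRA and SCOOC Require?}
\institute{}
\maketitle

\begin{abstract}
Cramer and van der Torre introduced the argumentation semantics SCF2 in order to satisfy three principles, called Directionality, INRA and SCOOC. SCF2 can have exponentially many extensions. We ask how far this number can be reduced by a semantics that satisfies the same principles, is conflict-free and always has an extension, but may break ties by a fixed order of the arguments. For frameworks with at most $k$ disjoint odd cycles, we show that the optimal worst-case number of extensions is exactly $k+1$. In particular, no way of breaking ties always yields a single extension. The optimal semantics is based on parity games and can be computed in quasi-polynomial time. If extensions have to be maximal conflict-free sets, at least $2^k$ of them are needed in the worst case. Finally, we use the order to select at most $n$ of the SCF2 extensions of a framework with $n\geq 1$ arguments, in polynomial time and without losing any of the three principles. This number is optimal up to a factor of three.
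\end{abstract}

\section{Introduction}
\label{sec:intro}

In the abstract argumentation theory of Dung~\cite{dung}, a debate is a directed graph of arguments and attacks, called an \emph{argumentation framework} (\emph{AF}). A \emph{semantics} assigns to each AF a set of \emph{extensions}, which represent the positions that one can reasonably take in the debate.

Cramer and van der Torre~\cite{scf2,scf2journal} argue that a semantics meant to capture rational human judgment should satisfy three principles. \emph{Directionality} says that a part of an AF which receives no attack from outside can be evaluated on its own. \emph{Irrelevance of Necessarily Rejected Arguments} (\emph{INRA}) allows one to delete an argument that all extensions attack. \emph{Strong Completeness Outside Odd Cycles} (\emph{SCOOC}) requires each extension to contain or attack each argument, unless that argument or one of its attackers lies on an odd cycle. They designed SCF2 to meet these requirements. It offers a reasoner a great many positions, however: on $k$ disjoint three-cycles it has $3^k$ extensions. This leads to the question that we study: how many extensions do the three principles actually require?

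If a semantics must treat isomorphic AFs alike, then symmetry makes the answer exponential, since each two-cycle has to be resolved in both ways. But a reasoner usually has some means of breaking ties, for example the order in which the arguments were presented. We therefore let a semantics depend on the identity of the arguments. Our lower bounds allow any such dependence, even an uncomputable one. Our constructions use a fixed linear order. Throughout, extensions must exist and be conflict-free.

One might expect that a single extension is now enough. This is so if either INRA or SCOOC is dropped. We show that the three principles together exclude it, and that every further odd cycle can force one more extension: each semantics that satisfies them has at least $k+1$ extensions on some AF with at most $k$ odd cycles and at most $6k$ arguments (Theorem~\ref{thm:lower}).

We then show that this bound is exact. We define a semantics that satisfies the three principles and has at most $\nu+1$ extensions on every AF, where $\nu$ is the largest number of disjoint odd cycles other than self-attacks (Theorem~\ref{thm:upper}). The number of even cycles and the size of the AF play no role. The difficulty lies in INRA: the fewer extensions there are, the more arguments are attacked by all of them, and the way in which ties were broken has to survive the deletion of any of these arguments. We achieve this by means of parity games.

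Finally, we consider semantics whose extensions are maximal conflict-free sets, as those of SCF2 are. Here the worst case is at least $2^{\nu}$, and at least $\lfloor n/3\rfloor+1$ in terms of the number $n$ of arguments (Theorem~\ref{thm:naive}). We match the latter bound up to a factor of three by a semantics that selects at most $n$ of the SCF2 extensions, satisfies the three principles and can be computed in polynomial time (Theorem~\ref{thm:refine}).

\section{Preliminaries}
\label{sec:prelim}

This section recalls the principles and the definition of SCF2 from~\cite{scf2}, and states the facts about parity games that we use. We take arguments to be natural numbers, which provides the order for breaking ties.

\begin{definition}
An \emph{AF} is a finite directed graph $F=\langle\Ar,\att\rangle$ with $\Ar\subseteq\mathbb N$. We write $F|_S$ for the restriction of $F$ to $S$, $F-Z$ for $F|_{\Ar\setminus Z}$, and $F-a$ for $F-\{a\}$. The set of arguments attacked by members of $S$ is $S^+$, and the set of arguments that attack members of $S$ is $S^-$. The set $S$ is \emph{conflict-free} iff $S\cap S^+=\emptyset$, \emph{stable} iff $S^+=\Ar\setminus S$, and \emph{unattacked} iff $S^-\subseteq S$. A strongly connected component (SCC) is \emph{initial} iff it is unattacked.
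\end{definition}

We often identify a set of arguments with the restriction that it induces. Paths and cycles are directed and do not repeat arguments. A self-attack is a cycle of length one.

\begin{definition}
An argument is \emph{protected} in $F$ iff neither it nor any of its attackers lies on an odd cycle of $F$. By $\nu(F)$ we denote the largest number of odd cycles of length at least three in $F$ such that no two of them share an argument.
\end{definition}

Note that a protected argument remains protected in every restriction that contains it, and that $\nu(F)\leq|\Ar|/3$.

\begin{definition}
A \emph{semantics} $\sigma$ assigns to every AF $F$ a non-empty set $\sigma(F)$ of conflict-free sets. It satisfies
\begin{itemize}
\item \emph{Directionality} iff $\sigma(F|_U)=\{E\cap U\mid E\in\sigma(F)\}$ whenever $U$ is unattacked in $F$;
\item \emph{INRA} iff $\sigma(F)=\sigma(F-a)$ whenever every $E\in\sigma(F)$ attacks $a$;
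\item \emph{SCOOC} iff $a\in E\cup E^+$ whenever $E\in\sigma(F)$ and $a$ is protected in $F$.
\end{itemize}
We call $\sigma$ \emph{compliant} iff it satisfies all three principles, and \emph{naive-based} iff all its extensions are maximal conflict-free sets. We use the same terms for semantics that are only defined on a class of AFs closed under restrictions.
\end{definition}

\begin{definition}
\label{def:scf2}
The \emph{SCOOC-naive} extensions of an AF are the maximal ones among the conflict-free sets that contain or attack every protected argument.

Let $D_F(E)$ be the set of arguments that are attacked by a member of $E$ from another SCC. The $\scc(\sigma)$-extensions of a strongly connected AF are its $\sigma$-extensions. If $F$ has several SCCs, then $E\subseteq\Ar$ is an $\scc(\sigma)$-extension of $F$ iff $E\cap C$ is an $\scc(\sigma)$-extension of $F|_{C\setminus D_F(E)}$ for each SCC $C$. The empty AF has the extension $\emptyset$.

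Let $\NSA(F)$ be $F$ without its self-attacking arguments, and let $\nsa(\sigma)(F):=\sigma(\NSA(F))$. \emph{SCF2} is $\nsa(\scc(\textnormal{SCOOC-naive}))$.
\end{definition}

The following observation lets us ignore self-attacks in our constructions.

\begin{lemma}
\label{lem:nsa}
If $\sigma$ is compliant on the AFs without self-attacks, then $\nsa(\sigma)$ is compliant on all AFs.
\end{lemma}
\begin{proof}
The operation $\NSA$ commutes with restrictions, and what remains of an unattacked set is unattacked. This gives Directionality, as well as INRA for arguments $a$ that do not attack themselves. For the other arguments, $\NSA(F-a)=\NSA(F)$. Finally, an argument that is protected in $F$ belongs to $\NSA(F)$ and is protected there. \qed
\end{proof}

A semantics is \emph{language independent}~\cite{baroni2007} iff it commutes with renaming arguments. The standard reduction from satisfiability~\cite{dimopoulos} shows why we do not assume this property.

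\begin{proposition}
\label{prop:symmetric}
A compliant and language independent semantics has $2^m$ extensions on $m$ disjoint two-cycles, and deciding whether an argument belongs to one of its extensions is NP-hard.
\end{proposition}
\begin{proof}
In the absence of odd cycles, SCOOC makes all extensions stable. The automorphisms of $m$ disjoint two-cycles map any stable set to any other, so all $2^m$ of them are extensions. Given a CNF formula, read the two-cycles as pairs of complementary literals. Add for each clause an argument attacked by its literals, and add an argument $t$ attacked by all clauses. By Directionality, every truth assignment is part of an extension. So $t$ is in some extension iff the formula is satisfiable. \qed
\end{proof}

A \emph{parity game} is played on a finite directed graph whose positions each have an owner and a numerical priority. The owner of the current position chooses the next one, and loses if there is none. An infinite play is won by the \emph{proponent} if the largest priority that occurs infinitely often is even, and by the \emph{opponent} otherwise. The positions split into two winning regions, and each player has a strategy that wins from the whole of that player's region and is \emph{positional}, i.e.\ depends only on the current position~\cite{emerson,zielonka}. The regions and such strategies can be computed in quasi-polynomial time~\cite{calude}.

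\section{Two Lower Bounds}
\label{sec:lower}

We first prove a lower bound for all compliant semantics, and then a stronger one for naive-based semantics.

\begin{theorem}
\label{thm:lower}
For every compliant semantics $\sigma$ and every $k\geq0$, there is an AF $F$ without self-attacks that has at most $6k$ arguments, at most $k$ odd cycles, and at least $k+1$ $\sigma$-extensions.
\end{theorem}

The idea is to find a small AF that must have two extensions, and to attach it to a given AF so that it splits one of the existing extensions. SCOOC gives us no control over arguments that are attacked from an odd cycle. To repeat the step, we therefore need extensions that differ outside the odd cycles.

\begin{definition}
The \emph{trace} of an extension of $F$ is the set of those of its members that lie on no odd cycle of $F$. The traces of $F$ are the traces of its extensions.
\end{definition}

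\begin{lemma}
\label{lem:two}
Let $\sigma$ be compliant on the AFs whose arguments come from a given infinite set. Then some such AF with at most six arguments, at most one odd cycle and no self-attacks has at least two traces.
\end{lemma}

\begin{proof}
Suppose that each AF of this kind has only one trace. Then each four-cycle has exactly one extension, and by SCOOC it consists of two opposite arguments.

We claim that there is an attack $(e,u)$ that lies both on a four-cycle whose extension contains $e$ and on a four-cycle whose extension contains $u$. Otherwise, put $\chi(e,u):=1$ if the four-cycles through $(e,u)$ accept $e$, and $\chi(e,u):=0$ if they accept $u$. For any distinct $a,b,c$, a four-cycle that begins with $a\to b\to c$ shows that $\chi(a,b)\neq\chi(b,c)$. So $\chi(a,b)$, $\chi(b,c)$ and $\chi(c,a)$ are pairwise different, which is impossible.

Take a third four-cycle through $(e,u)$ whose other two arguments are new. It disagrees about $e$ with one of the first two. Hence there are six distinct arguments $e,u,p,q,r,x$ such that
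\[
\begin{array}{ll}
\sigma(C_1)=\{\{e,p\}\} &\quad\text{for the cycle } C_1:\ e\to u\to p\to q\to e,\\
\sigma(C_2)=\{\{u,x\}\} &\quad\text{for the cycle } C_2:\ e\to u\to r\to x\to e.
\end{array}
\]
Choose a further argument $o$. For $i=1,2$, let $G_i$ be the union of $C_i$ and the three-cycle $x\to e\to o\to x$ (see Figure~\ref{fig:gadgets}). This three-cycle is the only odd cycle of $G_i$. So by our assumption, $u$ belongs either to all extensions of $G_i$ or to none. The AFs $G_1$ and $G_2$ have the same restriction to $\{x,e,o,u\}$, which we call $G_0$.

\begin{figure}[!ht]
\begin{center}
\begin{tikzpicture}[->,>=latex,thick,
  arg/.style={circle,draw,font=\small,minimum size=6mm,inner sep=0pt}]
\node[arg] (x) at (0,0.7) {$x$};
\node[arg] (o) at (0,-0.7) {$o$};
\node[arg] (e) at (1.1,0) {$e$};
\node[arg] (u) at (2.2,-0.7) {$u$};
\node[arg] (p) at (3.3,0) {$p$};
\node[arg] (q) at (2.2,0.7) {$q$};
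\draw (x) to (e); \draw (e) to (o); \draw (o) to (x);
\draw (e) to (u); \draw (u) to (p); \draw (p) to (q); \draw (q) to (e);
\node[arg] (o2) at (5.6,0) {$o$};
\node[arg] (x2) at (6.7,0.7) {$x$};
\node[arg] (e2) at (6.7,-0.7) {$e$};
\node[arg] (u2) at (8.1,-0.7) {$u$};
\node[arg] (r2) at (8.1,0.7) {$r$};
\draw (x2) to (e2); \draw (e2) to (o2); \draw (o2) to (x2);
\draw (e2) to (u2); \draw (u2) to (r2); \draw (r2) to (x2);
\end{tikzpicture}
\end{center}
\caption{If $G_1$ (left) has only one trace, then no extension of the common restriction to $\{x,e,o,u\}$ contains $u$. If $G_2$ (right) has only one trace, then all of them do.}
\label{fig:gadgets}
\end{figure}

Suppose that all extensions of $G_1$ contain $u$. Then none contains $p$, so all contain the protected argument $q$ and attack $e$. By INRA, $\sigma(G_1)=\sigma(G_1-e)$. In $G_1-e$ the argument $o$ has no attacker, so by SCOOC all extensions contain $o$ and attack $x$. Applying INRA to $G_1$ again gives $\sigma(G_1)=\sigma(G_1-x)$. But $C_1$ is unattacked in $G_1-x$, so by Directionality $u$ is in an extension of $C_1$, which is false.

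Thus no extension of $G_1$ contains $u$. All of them then contain the protected argument $p$ and attack $q$, so $\sigma(G_1)=\sigma(G_1-q)$. As $G_0$ is unattacked in $G_1-q$, no extension of $G_0$ contains $u$.

Now suppose that no extension of $G_2$ contains $u$. Then all contain the protected argument $r$ and attack $x$, so $\sigma(G_2)=\sigma(G_2-x)$. In $G_2-x$ the argument $e$ has no attacker, so all extensions contain $e$ and attack $o$. Hence $\sigma(G_2)=\sigma(G_2-o)=\sigma(C_2)$, although the extension of $C_2$ contains $u$.

Thus all extensions of $G_2$ contain $u$ and attack $r$. So $\sigma(G_2)=\sigma(G_2-r)=\sigma(G_0)$, and all extensions of $G_0$ contain $u$. Since $\sigma(G_0)\neq\emptyset$, we have a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We show by induction on $k$ that $F$ can even be chosen with at least $k+1$ traces. For $k=0$ take the empty AF. Given $F=\langle\Ar,\att\rangle$, let $Q$ be the set of its arguments that lie on no odd cycle, and let $X$ be a trace of $F$ that is minimal under inclusion. For an AF $G$ with arguments from $\mathbb N\setminus\Ar$, let $F*G$ be the union of $F$ and $G$ together with an attack from each member of $Q\setminus X$ to each argument of $G$. The cycles of $F*G$ are those of $F$ and those of $G$. Define
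\[
\tau(G):=\{E\cap G\mid E\in\sigma(F*G),\ E\cap Q=X\}.
\]
By Directionality, the sets $E\cap Q$ with $E\in\sigma(F*G)$ are exactly the traces of $F$. So $\tau(G)$ is a non-empty set of conflict-free sets. We check that $\tau$ is compliant.

If $U$ is unattacked in $G$, then $\Ar\cup U$ is unattacked in $F*G$ and induces $F*(G|_U)$. So $\tau$ inherits Directionality.

Suppose that all members of $\tau(G)$ attack $a$. If $E\in\sigma(F*G)$ and $E\cap Q\neq X$, then $E$ meets $Q\setminus X$ by the minimality of $X$, so $E$ attacks $a$ as well. Hence $\sigma(F*G)=\sigma(F*(G-a))$ and $\tau(G)=\tau(G-a)$.

An argument that is protected in $G$ is protected in $F*G$, because its additional attackers lie in $Q$. An extension $E$ with $E\cap Q=X$ contains none of these attackers. So $\tau$ inherits SCOOC.

Now let $G$ be given by Lemma~\ref{lem:two} for $\tau$. Every trace of $F$ is the intersection with $\Ar$ of a trace of $F*G$, and $X$ arises in this way from at least two traces. So $F*G$ has more traces than $F$, at the cost of at most six arguments and one odd cycle. \qed
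\end{proof}

For naive-based semantics we obtain larger bounds, and SCOOC is not needed.

\begin{theorem}
\label{thm:naive}
Let $\sigma$ be a naive-based semantics that satisfies Directionality and INRA, and let $k\geq0$.
\begin{enumerate}[(a)]
\item Some AF with $3k$ arguments has at least $k+1$ $\sigma$-extensions.
\item Some AF $F$ without self-attacks and with $\nu(F)\leq k$ has at least $2^k$ $\sigma$-extensions.
\end{enumerate}
\end{theorem}

Both parts follow from one criterion for splitting an extension.

\begin{lemma}
\label{lem:split}
Let $\sigma$ be as in Theorem~\ref{thm:naive}. Let $F$ be the restriction of an AF $F'$ without self-attacks to an unattacked set, and call the other arguments of $F'$ \emph{new}. Let $E\in\sigma(F)$, and let $C$ be a set of new arguments that induces an odd cycle. Assume that
\begin{enumerate}[(i)]
\item the new arguments attacked by $E$ are exactly those outside $C$;
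\item no other cycle of $F'$ uses an attack of $C$;
\item each maximal conflict-free subset of $C$ attacks some $b\in C$ that is attacked by all members of $\sigma(F)\setminus\{E\}$.
\end{enumerate}
Then at least two extensions of $F'$ intersect $F$ in $E$.
\end{lemma}

\begin{proof}
By Directionality there is one such extension, say $E\cup S$ with $S$ a set of new arguments. Suppose that it is the only one. By (i), $S$ is a maximal conflict-free subset of $C$. Take $b$ as in (iii). Every other extension of $F'$ includes a member of $\sigma(F)\setminus\{E\}$. So all extensions attack $b$, and $E\cup S\in\sigma(F'-b)$.

An odd cycle has no stable set, so some $a\in C$ is neither in $S$ nor attacked by $S$. In particular $a\neq b$. Let $U$ consist of $a$ and all arguments that have a path to $a$ in $F'-b$. This set is unattacked in $F'-b$, so $(E\cup S)\cap U$ is a maximal conflict-free subset of $U$. It neither contains nor attacks $a$, so $a$ attacks one of its members, say $a'$. As $F$ is unattacked, $a'\in S$. Thus $(a,a')$ is an attack of $C$ that lies on a cycle avoiding $b$, contrary to (ii). \qed
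\end{proof}

\begin{proof}[of Theorem~\ref{thm:naive}]
In both parts we start from the empty AF and enlarge the current AF $F=\langle\Ar,\att\rangle$ $k$ times. By Directionality, each extension of $F$ is the restriction of an extension of the enlarged AF. Note that distinct $E,E'\in\sigma(F)$ are incomparable, so that $E'$ meets $\Ar\setminus E$.

(a) Choose $E\in\sigma(F)$ and add a three-cycle, each of whose arguments is attacked by every member of $\Ar\setminus E$. Lemma~\ref{lem:split} applies to $E$, so the number of extensions grows.

(b) Add an argument $h$. For each $E\in\sigma(F)$, add a five-cycle $C_E$ consisting of $h$ and four further new arguments, and let every member of $\Ar\setminus E$ attack these four. The only new cycles are the $C_E$, and (i) and (ii) hold for $E$ and $C_E$. A maximal conflict-free subset of $C_E$ attacks two arguments of $C_E$. One of them differs from $h$, which gives (iii). So the number of extensions at least doubles. In the end, every cycle passes through one of the $k$ arguments that played the role of $h$. \qed
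\end{proof}

\section{An Optimal Semantics}
\label{sec:upper}

In this section we define a semantics that attains the bound of Theorem~\ref{thm:lower} for every $k$.

\begin{theorem}
\label{thm:upper}
There is a compliant semantics, depending on the order of the arguments, that has at most $\nu(F)+1$ extensions on every AF $F$. Its set of extensions can be computed in polynomial time with an oracle for solving parity games, and hence in quasi-polynomial time.
\end{theorem}

The proof requires some preparation, so we begin with an outline. A parity game identifies sets of arguments that can be accepted in a way that survives the deletion of any other argument. When an initial SCC contains no such set, it contains an odd cycle. We then resolve the SCC in two ways that attack no common argument of it, so that INRA never applies to its arguments. This costs one additional extension. In return, we obtain odd cycles whose arguments later extensions may leave undecided. We use this freedom to ensure that further extensions are only ever charged to disjoint odd cycles.

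By Lemma~\ref{lem:nsa}, and since $\nu(\NSA(F))\leq\nu(F)$, we may assume \emph{in this section and the next that AFs have no self-attacks}.

\subsection{Two ways of resolving an SCC}

\begin{lemma}
\label{lem:colour}
Given a strongly connected AF $K$, one can compute in polynomial time a set $R$ of arguments that is a union of odd cycles of $K$, and a partition of $K$ into sets $X_0$ and $X_1$, such that every attack within $X_0$ or within $X_1$ has both ends in $R$. (Any of these sets may be empty.)
\end{lemma}

\begin{proof}
Start with $R=\emptyset$. Let $\Gamma$ be the undirected graph on the arguments of $K$ whose edges are the attacks with at least one end outside $R$. If $\Gamma$ is bipartite, we are done. Otherwise we find an odd cycle of $K$ that uses an edge of $\Gamma$, add its arguments to $R$, and repeat. This makes $R$ grow, so it happens at most $|K|$ times.

To find the cycle, choose $v$ in a connected component of $\Gamma$ that is not bipartite. Starting from $v$ alone, we grow a strongly connected subgraph $H$ of $K$, not necessarily induced, together with a proper two-colouring of $H$. Let $f$ be an edge of $\Gamma$ that is not in $H$ but has an end in $H$. If both ends are in $H$, let $P$ consist of $f$. If only its source is in $H$, let $P$ be $f$ followed by a shortest path in $K$ to $H$. If only its target is in $H$, let $P$ be a shortest path in $K$ from $H$ to the source of $f$, followed by $f$.

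In each case $P$ leads from some $y\in H$ to some $z\in H$, possibly with $y=z$, and its inner arguments are distinct and lie outside $H$. Together with a path from $z$ to $y$ in $H$, it therefore forms a cycle through $f$. If this cycle is odd, we stop. If it is even, then $P$ has even length exactly when $y$ and $z$ have the same colour. So the colouring extends to $P$, and we add $P$ to $H$.

If we never found an odd cycle, $H$ would eventually contain all edges of the component of $v$ in $\Gamma$, and this component would be bipartite. \qed
\end{proof}

We let this algorithm make its choices according to the order of the arguments, so that its output $R(K),X_0(K),X_1(K)$ depends only on $K$. Let $S_i(K):=X_i(K)\setminus R(K)$, and let $N(K)$ consist of $R(K)$ and the arguments of $K$ attacked by $R(K)$. The lemma immediately gives the following for $i=0,1$.

\begin{description}
\item[(P1)] $S_i(K)$ is conflict-free, and so is $S_i(K)\cup\{c\}$ for each $c\in X_i(K)$. Within $K$, the set $S_i(K)$ attacks only members of $X_{1-i}(K)$. So no argument of $K$ is attacked by both $S_0(K)$ and $S_1(K)$.
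\item[(P2)] If $|K|\geq2$, then each argument of $K$ outside $S_i(K)\cup N(K)$ has an attacker in $K$, and all its attackers in $K$ belong to $S_i(K)$. In particular, $S_i(K)$ contains or attacks every protected argument of $K$.
\end{description}

\subsection{Secure sets}

Informally, a set is secure if it can answer every attack in such a way that, whenever the exchange goes round in a circle, the largest argument on that circle is its own.

\begin{definition}
\label{def:secure}
A set $A$ is \emph{secure} in an AF $G$ iff there is a map $d\colon A^-\to A$ such that $d(b)$ attacks $b$ for all $b\in A^-$, and the following holds. Whenever $b_1,\dots,b_m\in A^-$ with $m\geq1$ are such that $b_{j+1}$ attacks $d(b_j)$ for all $j$, where $b_{m+1}:=b_1$, we have
\begin{equation}
\label{eq:secure}
\max_j d(b_j)>\max_j b_j.
\end{equation}
A \emph{knot} is a non-empty strongly connected AF that has no non-empty secure set.
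\end{definition}

A set without attackers is secure, so a knot has at least two arguments.

\begin{lemma}
\label{lem:secure}
Let $A$ and $B$ be secure in $G$.
\begin{enumerate}[(a)]
\item $B$ does not attack $A$. In particular, secure sets are conflict-free.
\item $A\cap W$ is secure in $G|_W$ if $A\subseteq W$, if $W$ is unattacked, or if $W$ is the complement of $B\cup B^+$.
\item If $U$ is unattacked in $G$, then every secure set of $G|_U$ is secure in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_A$ and $d_B$ be maps for $A$ and $B$ as in Definition~\ref{def:secure}.

(a) Suppose that $b_1\in B$ attacks $A$. Define $a_j:=d_A(b_j)$ and $b_{j+1}:=d_B(a_j)$. This sequence is eventually periodic. Over a period, (\ref{eq:secure}) gives $\max a_j>\max b_j$ when applied to $A$, and $\max b_j>\max a_j$ when applied to $B$.

(b) It suffices that $d_A(b)\in W$ for every $b\in W\cap A^-$, since we can then restrict $d_A$. This is clear in the first two cases. In the third, $d_A(b)\notin B$ because $b\notin B^+$, and $d_A(b)\notin B^+$ by (a).

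(c) A subset of $U$ has the same attackers in $G$ as in $G|_U$. \qed
\end{proof}

\begin{lemma}
\label{lem:knot}
Let $K$ be a non-empty strongly connected AF. By solving one parity game with $2|K|$ positions, one can find a non-empty secure set of $K$ or establish that $K$ is a knot. If $K$ is a knot, then $R(K)\neq\emptyset$, and for $i=0,1$ the set $S_i(K)$ is secure and stable in
\[
K_i:=K-\bigl(N(K)\setminus S_i(K)\bigr).
\]
\end{lemma}

\begin{proof}
For each argument $a$, the game has a position $(a,\mathsf P)$ of priority $2a$ and a position $(a,\mathsf O)$ of priority $2a+1$. These indicate that the proponent or the opponent has just stated $a$. From $(a,\mathsf P)$ the opponent moves to some $(b,\mathsf O)$, and from $(a,\mathsf O)$ the proponent moves to some $(b,\mathsf P)$, where in both cases $b$ attacks $a$. We regard positional strategies as maps from arguments to attackers.

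Let $A$ be the set of all $a$ such that the proponent wins from $(a,\mathsf P)$, and let $d$ be the proponent's positional strategy. If $b\in A^-$, then the proponent wins from $(b,\mathsf O)$, so $d(b)$ is defined and lies in $A$. A sequence $b_1,\dots,b_m$ as in Definition~\ref{def:secure} describes a periodic play that follows $d$. The proponent wins it, which is exactly (\ref{eq:secure}). So $A$ is secure.

Now suppose that $A=\emptyset$. Then the opponent has a positional strategy $d'$ that wins from every $(a,\mathsf P)$. If there were a secure set containing some $a$, the proponent could start at $(a,\mathsf P)$ and answer $d'$ by the map of that set. This play would be infinite and eventually periodic, and by (\ref{eq:secure}) the proponent would win it. So $K$ is a knot exactly when $A=\emptyset$.

In that case, (P2) shows that $d'(b)\in S_i(K)$ for every argument $b$ of $K_i$ outside $S_i(K)$. Hence $S_i(K)$ is stable in $K_i$. To see that $d'$ also makes it secure, take $b_1,\dots,b_m$ as in Definition~\ref{def:secure}. The opponent wins the periodic play
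\[
(b_1,\mathsf P),\ (d'(b_1),\mathsf O),\ (b_2,\mathsf P),\ (d'(b_2),\mathsf O),\ \dots,
\]
so $\max d'(b_j)\geq\max b_j$. Equality is impossible, as $d'(b_j)\in S_i(K)$ and $b_j\notin S_i(K)$ for all $j$.

Finally, if $R(K)$ were empty, then $K_0=K_1=K$, and one of $S_0(K)$ and $S_1(K)$ would be a non-empty secure set of the knot $K$. \qed
\end{proof}

\subsection{Runs}

We build a single extension by repeatedly accepting some arguments and removing those that have thereby been dealt with.

\begin{definition}
There are two kinds of \emph{steps} on an AF $G$.
\begin{itemize}
\item A \emph{secure step} accepts a secure set $A$ of $G$ and leads to $G-(A\cup A^+)$.
\item A \emph{component step} on an initial SCC $K$ of $G$ accepts a conflict-free set $A\subseteq K$ and leads to $G-(K\cup A^+)$.
\end{itemize}
A \emph{run} on $G$ is a sequence of steps that leads from $G$ to the empty AF. Its \emph{result} is the union of the accepted sets, and its \emph{components} are the sets $K$ of its component steps. A run is \emph{canonical} iff each of its component steps is on a knot $K$ and accepts $S_0(K)$.
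\end{definition}

Secure steps that accept $\emptyset$ have no effect, and we omit them freely. The components of a run are pairwise disjoint.

\begin{lemma}
\label{lem:run}
Consider a run on $G$ with result $E$.
\begin{enumerate}[(a)]
\item $E$ is conflict-free, and each argument outside $E\cup E^+$ lies in a component. If the step on a component $K$ accepts $A$, then $E\cap K=A$, and $E\setminus K$ does not attack $K$.
\item Let $U$ be unattacked. Each component is contained in $U$ or disjoint from $U$. Omitting the steps on the latter components and intersecting the other accepted sets with $U$ gives a run on $G|_U$ with result $E\cap U$.
\item If $Z$ is disjoint from $E$ and from all components, then the same steps form a run on $G-Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A step accepts a conflict-free set $A$ and removes $A$ together with all remaining arguments that attack $A$ or are attacked by $A$. So $E$ is conflict-free. Any argument it removes outside $A\cup A^+$ lies in its component. A component $K$ is not attacked by an earlier accepted set, since it is still present, nor by a later one, since it is initial.

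(b) A strongly connected set that meets an unattacked set is contained in it. Arguments outside $U$ do not attack $U$, so a step removes from $U$ exactly what its restriction removes. Restricted secure steps are secure by Lemma~\ref{lem:secure}(b), and an initial SCC within $U$ remains one.

(c) Secure steps remain secure by Lemma~\ref{lem:secure}(b), and an initial SCC that is disjoint from $Z$ remains one. \qed
\end{proof}

\begin{lemma}
\label{lem:unique}
Every AF has a canonical run, and all its canonical runs have the same result and the same components.
\end{lemma}

\begin{proof}
An initial SCC of a non-empty AF is a knot or, by Lemma~\ref{lem:secure}(c), contains a non-empty secure set of the AF. So canonical runs exist.

For uniqueness we use induction on the number of arguments. It suffices to show that any two different first steps can each be followed by one more step of a canonical run, so that both sequences reach the same AF, accept the same arguments and have the same components.

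If the steps accept secure sets $A$ and $B$, then by Lemma~\ref{lem:secure}(a,b) we can follow them by accepting $B\setminus A$ and $A\setminus B$, respectively. Both sequences remove $A\cup B\cup A^+\cup B^+$.

If they are component steps on different initial SCCs, there is no attack between these SCCs, so the steps can be made in either order.

Finally, suppose that one accepts a secure set $A$ and the other is on a knot $K$. By Lemma~\ref{lem:secure}(b), $A\cap K$ is secure in $K$ and hence empty. As $K$ is initial, $A$ does not attack $K$. As $A$ attacks all its attackers, $K$ does not attack $A$ either. So again the steps can be made in either order. \qed
\end{proof}

The next lemma says that a knot no longer needs a component step once suitable arguments on or next to its odd cycles have been deleted.

\begin{lemma}
\label{lem:replay}
Consider a sequence of steps from $G$ to $G'$ in which each component step is on a knot $K$ and accepts a set $A_K\in\{S_0(K),S_1(K)\}$. Let $Z$ be disjoint from all accepted sets and include $N(K)\setminus A_K$ for each of these knots. Then accepting the same sets in the same order is a sequence of secure steps from $G-Z$ to $G'-Z$.
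\end{lemma}

\begin{proof}
It suffices to consider a single step. For a secure step, use Lemma~\ref{lem:secure}(b). Suppose that the step is on $K$ and accepts $S_i(K)$. Then $K\setminus Z$ is unattacked in $G-Z$, and $S_i(K)\subseteq K\setminus Z\subseteq K_i$. By Lemmas~\ref{lem:knot} and~\ref{lem:secure}(b,c), $S_i(K)$ is secure in $G-Z$ and attacks all other arguments of $K\setminus Z$. So accepting it leads to $G'-Z$. \qed
\end{proof}

\subsection{The semantics and its properties}

\begin{definition}
\label{def:lean}
The \emph{lean extensions} of $F$ are the outputs of the following procedure, which maintains a first-in first-out queue.

To \emph{evaluate} a set $Z$, carry out a canonical run on $F-Z$ and output its result $E$. Then append to the queue a pair $(E,K)$ for each component $K$ of this run, in the order of the least elements of the components.

Begin by evaluating $\emptyset$. While the queue is not empty, remove its first pair $(E,K)$. Let $R$ be the union of the sets $R(K')$ over all components $K'$ of all runs so far, and evaluate
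\[
Z:=(R\cup R^+)\setminus T,\qquad\text{where } T:=(E\setminus K)\cup S_1(K).
\]
Here $R^+$ is taken in $F$.
\end{definition}

By Lemma~\ref{lem:unique}, the procedure does not depend on which canonical runs are used. The following lemma describes the effect of processing one pair.

\begin{lemma}
\label{lem:branch}
Let $(E,K)$, $R$, $T$ and $Z$ be as in Definition~\ref{def:lean}, and let $E'$ be the result of the new run on $F-Z$.
\begin{enumerate}[(a)]
\item No argument of $K$ is attacked in $F$ by both $E$ and $E'$.
\item The components of the new run are disjoint from $R$.
\item If $U$ is unattacked in $F$ and disjoint from $K$, then $E'\cap U=E\cap U$, and the new run has no component in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be the run that produced $(E,K)$, and let it be a run on $F-Z_0$. The set $Z_0$ is contained in $R\cup R^+$ and is disjoint from $E\cup K\supseteq T$, so $Z_0\subseteq Z$. Every component $K'$ of $\rho$ satisfies $N(K')\subseteq R\cup R^+$. Moreover, $T\cap K=S_1(K)$, and $T\cap K'=E\cap K'=S_0(K')$ for $K'\neq K$. Hence
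\begin{equation}
\label{eq:Z}
N(K)\setminus S_1(K)\subseteq Z,\qquad N(K')\setminus S_0(K')\subseteq Z\quad(K'\neq K).
\end{equation}

(a) Take the steps of $\rho$ before the step on $K$, and follow them by the component step on $K$ that accepts $S_1(K)$. All accepted sets lie in $T$. By (\ref{eq:Z}) and Lemma~\ref{lem:replay}, this sequence becomes a sequence of secure steps on $F-Z$. By Lemma~\ref{lem:unique}, we may assume that the new run begins with it.

The sets accepted before $S_1(K)$ do not attack $K$, by Lemma~\ref{lem:run}(a) for $\rho$. The arguments that remain afterwards lie outside $K$ and were present when $K$ was an initial SCC in $\rho$, so they do not attack $K$ either. Thus $E'$ attacks $K$ only from $S_1(K)$, while $E$ attacks $K$ only from $S_0(K)$. The claim follows from (P1).

(b) Let $L$ be a component of the new run. As we have just seen, $L$ is disjoint from $K$. Suppose that $r\in L\cap R$. Since $L$ is a knot, $r$ attacks some $t\in L$. Both $r$ and $t$ lie in $R\cup R^+$ but not in $Z$, so both lie in $T\setminus K\subseteq E$. This is impossible, as $E$ is conflict-free.

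(c) By Lemma~\ref{lem:run}(b), $\rho$ restricts to a canonical run on $F|_U-Z_0$. Its result $E\cap U$ is contained in $T$, and its components differ from $K$. By (\ref{eq:Z}) and Lemma~\ref{lem:replay}, there is a run on $F|_U-Z$ that has result $E\cap U$ and consists of secure steps only. The new run also restricts to a canonical run on $F|_U-Z$. Now apply Lemma~\ref{lem:unique}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
We show that the lean extensions form a semantics as required. There is at least one of them, and they are conflict-free by Lemma~\ref{lem:run}(a).

\smallskip\noindent\underline{Number of extensions.}
For each pair $(E,K)$ that enters the queue, $R(K)$ includes an odd cycle, by Lemmas~\ref{lem:colour} and~\ref{lem:knot}. The sets $R(K)$ of different queue entries are disjoint. For entries from the same run this is clear, and for entries from different runs it follows from Lemma~\ref{lem:branch}(b). So at most $\nu(F)$ pairs enter the queue, and the procedure stops after at most $\nu(F)+1$ evaluations. Each run needs at most $|\Ar|$ steps, and by Lemma~\ref{lem:knot} a step can be found by solving one parity game on an initial SCC. This gives the bound on the running time.

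\smallskip\noindent\underline{SCOOC.}
Let $a$ be protected in $F$, and let $E$ be the output for $Z$. Each member of $Z$ lies on an odd cycle or is attacked from one, so $a\notin Z$. If $a$ lies in a component of the run, then $a\in E\cup E^+$ by (P2). Otherwise the same holds by Lemma~\ref{lem:run}(a).

\smallskip\noindent\underline{INRA.}
Suppose that all lean extensions of $F$ attack $a$. Then $a$ belongs to none of them. Every queued pair is eventually processed, so by Lemma~\ref{lem:branch}(a), $a$ lies in no component of any run. By Lemma~\ref{lem:run}(c), each run on $F-Z$ made by the procedure is also a canonical run on $(F-a)-Z$, with the same result and components. It follows by induction on the evaluations that the procedure for $F-a$ has the same queue and the same sets $R$ and $T$, and evaluates $Z\setminus\{a\}$ where the procedure for $F$ evaluates $Z$. So the outputs coincide.

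\smallskip\noindent\underline{Directionality.}
Let $U$ be unattacked in $F$. Call an evaluation for $F$ \emph{relevant} if it is the first one or comes from a pair $(E,K)$ with $K\subseteq U$. Any other evaluation comes from a pair with $K\cap U=\emptyset$. By Lemma~\ref{lem:branch}(c), its output agrees on $U$ with an earlier output, and it produces no component that meets $U$.

We claim that if the $j$-th relevant evaluation for $F$ is that of $Z$, then the $j$-th evaluation for $F|_U$ is that of $Z\cap U$, and that one exists iff the other does. This is clear for $j=1$. Assume it for the first $j$ evaluations. By Lemmas~\ref{lem:run}(b) and~\ref{lem:unique}, their outputs for $F|_U$ are the intersections with $U$ of those for $F$, and their components are those contained in $U$. So the pairs queued for $F|_U$ are the pairs $(E\cap U,K)$ such that $(E,K)$ was queued for $F$ and $K\subseteq U$, in the same order. When the next such pair is processed, the sets $R$ and $T$ for $F$ correspond to $R\cap U$ and $T\cap U$ for $F|_U$. Since $U$ is unattacked, $R^+\cap U$ is the set attacked by $R\cap U$ in $F|_U$. This proves the claim for $j+1$.

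Hence the lean extensions of $F|_U$ are exactly the intersections with $U$ of those of $F$. \qed
\end{proof}

Neither INRA nor SCOOC can be omitted from Theorem~\ref{thm:lower}. Keeping only the first lean extension gives a semantics with one extension that satisfies Directionality and SCOOC. Grounded semantics has one extension and satisfies Directionality~\cite{baroni2007} and INRA~\cite{scf2}.

\section{A Tractable Refinement of SCF2}
\label{sec:refine}

By Theorem~\ref{thm:naive}(b), no semantics as in Theorem~\ref{thm:upper} is naive-based. We now show that a linear number of extensions is still enough if we may only choose among the SCF2 extensions. This construction does not need parity games.

\begin{theorem}
\label{thm:refine}
There is a compliant naive-based semantics $\sigma$, depending on the order of the arguments, such that for every AF $F$ with $n\geq1$ arguments, $\sigma(F)$ consists of at most $n$ SCF2 extensions of $F$ and can be computed in polynomial time.
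\end{theorem}

As before, it is enough to treat AFs without self-attacks and then to apply $\nsa$. Let $K$ be strongly connected and let $c\in X_i(K)$. By (P1), $S_i(K)\cup\{c\}$ is conflict-free. Extend it to a maximal conflict-free subset $M(K,c)$ of $K$ by trying the arguments in increasing order. This set contains or attacks every protected argument of $K$, by (P2) if $|K|\geq2$ and trivially if $|K|=1$. So $M(K,c)$ is a SCOOC-naive extension of $K$ that contains $c$.

\begin{definition}
A \emph{choice} is a function $\gamma$ that picks an element of each non-empty finite set of arguments. We write $\gamma[K\mapsto a]$ for the choice that picks $a$ from $K$ and otherwise agrees with $\gamma$. A \emph{$\gamma$-run} is a run that consists of component steps only and accepts $M(K,\gamma(K))$ in the step on $K$.
\end{definition}

\begin{lemma}
\label{lem:gamma}
All $\gamma$-runs on $F$ have the same components and the same result $E$. The set $E$ is a maximal conflict-free set, contains or attacks every protected argument, and is an SCF2 extension of $F$.
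\end{lemma}

\begin{proof}
Steps on different initial SCCs can be made in either order, so uniqueness follows as in Lemma~\ref{lem:unique}. The next two claims follow from Lemma~\ref{lem:run}(a) and the corresponding properties of the sets $M(K,c)$.

We prove the last claim by induction on the number of arguments. It is clear if $F$ has at most one SCC. Otherwise let $C$ be an SCC of $F$ and let $C':=C\setminus D_F(E)$. Each component of the run lies within an SCC of $F$. By Lemma~\ref{lem:run}(a), the components within $C$ lie in $C'$. A step on a component outside $C$ removes no argument of $C'$. So the steps on the components within $C$ form a $\gamma$-run on $F|_{C'}$ with result $E\cap C$. The claim follows from the induction hypothesis and Definition~\ref{def:scf2}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:refine}]
We use a first-in first-out queue of choices, and initially all arguments are unmarked. To \emph{evaluate} $\gamma$, carry out a $\gamma$-run on $F$ and output its result. Then go through the unmarked arguments that lie in components of this run in increasing order. For each such argument $a$, with component $K$, mark $a$ and append $\gamma[K\mapsto a]$ to the queue. Begin by evaluating the choice $\max$, and then evaluate queued choices until none is left. Let $\sigma(F)$ be the set of outputs.

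By Lemma~\ref{lem:gamma}, $\sigma$ is naive-based, satisfies SCOOC and selects SCF2 extensions. At most $n$ choices are queued. One of them is $\max$ itself, obtained when the largest argument of a component of the first run is marked. So there are at most $n$ different outputs. Each choice can be stored as a list of at most $n$ exceptions to $\max$, so the procedure takes polynomial time.

\smallskip\noindent\underline{INRA.}
When $\gamma[K\mapsto a]$ is evaluated, its run can begin with the steps of the $\gamma$-run that precede $K$, and then accept $M(K,a)$. So each marked argument belongs to some output. If all outputs attack $b$, then $b$ belongs to no output and is never marked, so it lies in no component of any run. By Lemma~\ref{lem:run}(c) and induction on the evaluations, the procedure for $F-b$ has the same runs, queue and outputs.

\smallskip\noindent\underline{Directionality.}
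Let $U$ be unattacked. Suppose that $\gamma[K\mapsto a]$ is queued with $K\cap U=\emptyset$. It agrees with $\gamma$ on the subsets of $U$. By Lemmas~\ref{lem:run}(b) and~\ref{lem:gamma}, its run has the same result on $U$ and the same components in $U$ as the earlier $\gamma$-run. So its evaluation yields nothing new on $U$ and marks no argument of $U$.

Call the other evaluations relevant. They are the first one and those for which $K\subseteq U$. We claim that the $j$-th relevant choice for $F$ agrees on the subsets of $U$ with the $j$-th choice for $F|_U$, and that one exists iff the other does. This follows by induction: by the same two lemmas, choices that agree in this way yield the same result and components on $U$, so they mark the same arguments of $U$ in the same order and queue choices that agree again. Hence $\sigma(F|_U)=\{E\cap U\mid E\in\sigma(F)\}$. \qed
\end{proof}

For this semantics, one can decide in polynomial time whether a set is an extension and whether an argument belongs to some or to all extensions. By Proposition~\ref{prop:symmetric}, no language independent compliant semantics achieves this unless $\mathrm P=\mathrm{NP}$. Table~\ref{tab:summary} collects our bounds.

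\begin{table}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
Compliant semantics & AFs with $\nu\leq k$ & AFs with at most $n$ arguments\\
\hline\hline
arbitrary & exactly $k+1$ & between $\lfloor n/6\rfloor+1$ and $\lfloor n/3\rfloor+1$\\
\hline
naive-based & at least $2^k$ & between $\lfloor n/3\rfloor+1$ and $n$\\
\hline
language independent & unbounded & at least $2^{\lfloor n/2\rfloor}$\\
\hline
\end{tabular}
\end{center}
\caption{The least worst-case number of extensions that a compliant semantics of each kind can achieve, for $k\geq0$ and $n\geq1$.}
\label{tab:summary}
\end{table}

\section{Related work}
\label{sec:related}

Directionality and language independence belong to the principles of Baroni and Giacomin~\cite{baroni2007}, and the SCC-recursive scheme is due to Baroni \emph{et al.}~\cite{baroni2005}. INRA, SCOOC and SCF2 are due to Cramer and van der Torre~\cite{scf2,scf2journal}. We also owe to them the idea of obtaining INRA by ensuring that no argument of a component is attacked by all extensions, which they call SCC-richness. Our constructions share the extensions needed for this among the different ways of evaluating the rest of the AF, instead of taking all combinations.

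The existence of the sets $M(K,c)$ corresponds to Lemma~4 of~\cite{scf2}, for AFs without self-attacks. The proof given there obtains odd cycles through a prescribed argument by concatenating paths, which in general yields only closed walks. We do not rely on it. Lemma~\ref{lem:colour} uses the standard technique of ear decompositions~\cite{bangjensen} instead, and gives a polynomial-time algorithm.

Baumann and Strass~\cite{baumann} study the largest number of extensions of a fixed semantics, namely the stable one. Here we minimize such a maximum over all semantics that satisfy given principles, and we are not aware of earlier bounds of this kind for the three principles considered.

That AFs without odd cycles have stable sets is Richardson's theorem~\cite{richardson}. The tie-breaking semantics of Papadimitriou and Yannakakis~\cite{papadimitriou} for logic programs resolves an initial component without odd cycles by choosing one of its two sides. The case $\nu=0$ of Theorem~\ref{thm:upper} shows that stable sets can be chosen for all AFs without odd cycles at once, consistently with Directionality and INRA. In Bench-Capon's value-based argumentation~\cite{benchcapon}, an order also yields a unique extension, but it does so by making some attacks fail. Our extensions are conflict-free with respect to all attacks.

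The game in Lemma~\ref{lem:knot} is the usual exchange of attackers between a proponent and an opponent~\cite{modgil}, equipped with a parity condition. Building an extension by repeatedly accepting an admissible set and removing it together with its targets is also a known method, studied by Thimm~\cite{thimm}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Once ties may be broken, the principles behind SCF2 require far fewer extensions than SCF2 has. In the worst case they require exactly one extension more than the number of disjoint odd cycles. Linearly many extensions, computable in polynomial time, are enough even if all of them have to be SCF2 extensions.

We have not determined the exact constants in the last column of Table~\ref{tab:summary}, nor whether a compliant naive-based semantics can have its number of extensions bounded by a function of $\nu$. We also do not know whether Theorem~\ref{thm:lower} remains true without Directionality, or whether the bound $\nu+1$ can be attained in polynomial time. Finally, our results make no claim about how people actually break ties. It would be interesting to test whether their judgments depend on the order of presentation, and whether they stay the same when a rejected argument is withdrawn.

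\end{document}
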